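# The exact limit of multiple robustness in causal inference

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A multiply robust estimator is given a list of working models and should be accurate whenever one of them is correct. We determine when this is possible uniformly over the list and over all covariate distributions. Apart from a measurability condition, the models may restrict the propensity score and the outcome laws jointly and in any way, provided that the conditional laws range over a set that is compact in total variation. The estimand may be any continuous functional of the distribution of these conditional laws. We prove that the minimax error converges to exactly half the largest difference in the estimand between two observationally equivalent forms of unmeasured confounding that the models can imitate, where imitation is a shattering condition. A calibration estimator built from hypergraph containers attains the limit, although it is not computationally practical. Under unconfoundedness, strict overlap and a convex family of bounded outcome laws, the estimands that are multiply robust for every conventional list are exactly those determined by the joint laws of the treatment with each potential outcome. For propensity-weighted effects and continuous outcome models, the limit is found in closed form.

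**KEYWORDS** Causal inference; hypergraph containers; minimax risk; multiple robustness; shattering; unmeasured confounding

## 1. Introduction

Estimates of causal effects depend on working models, and the analyst seldom knows which of them is right. Let $T\in\{0,1\}$ be the treatment, $X$ the covariates, and $Y_1,Y_0$ the potential outcomes. We observe $n$ independent copies of $(X,T,Y)$, where $Y=Y_T$. Write $\pi(X)=\Pr(T=1\mid X)$, let $G^t(X)$ be the conditional law of $Y_t$, and let $m^t(X)$ be its mean. The average treatment effect (ATE) is $\Delta=E\{m^1(X)-m^0(X)\}$. It is identified under unconfoundedness and overlap (Rosenbaum and Rubin 1983).

The augmented inverse probability weighting estimator of Robins et al. (1994) is consistent if either a propensity model or an outcome model is correct. Han and Wang (2013) and Han (2014) allowed several models of each kind for missing data; see also Chan and Yam (2014). Wang (2019) obtained such a multiply robust (MR) estimator of $\Delta$ from $L$ propensity models and $K$ outcome vector models. That paper suggests that the approach extends to the effect on the treated, to weighted effects and to quantile effects, and it leaves unmeasured confounding for future work. Yang and Zhang (2023) give MR matching estimators of quantile effects. Behind these constructions lies a general question: for which lists and which estimands does an MR estimator exist, and how large must the error be when none does?

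The question has to be posed uniformly. With bounded outcomes and strict overlap, pointwise consistency for $\Delta$ needs no working model at all, because universally consistent regression estimators exist (Stone 1977). Uniform consistency without a model is impossible (Robins and Ritov 1997). We therefore say that an estimand is MR for a list if its minimax error over the union of the listed models tends to zero.

Existing theory answers parts of the question. Liu et al. (2023), Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) obtain fast rates for treatment effects when a nuisance function is sparse or lies near a learnable class. The matching lower bounds concern least favourable classes of a given complexity, so they do not decide a given list. Cai et al. (2025) characterize identification of the ATE for general concept classes and give sufficient conditions for estimation. Rotnitzky et al. (2021) and Ying (2024) characterize robustness properties of influence functions and estimating functions. Shattering characterizes learnability of one class (Alon et al. 1997), and common shattering characterizes some learning tasks with two classes (Hu and Peale 2023). We know of no published criterion that covers general lists and general estimands.

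We leave the covariate law unrestricted. Under the compactness, measurability and continuity conditions (C1)–(C3) below, we prove the following.

1. For every finite list and every estimand, the minimax error converges to $D/2$, where $D$ is defined by a shattering condition and an equality of mixtures. One calibration procedure attains this limit for every estimand.
2. In the unconfounded setting (S) below, an estimand is MR for all conventional lists if and only if it is determined by the laws of $(T,Y_1)$ and $(T,Y_0)$. We also find all models that can be added to every such list without losing any of these estimands, and the exact limiting error for propensity-weighted effects under continuous outcome models.
3. For Hölder continuous estimands and finite-dimensional families of conditional laws, a finite version of $D$ decides whether the limit is approached at a polynomial rate.

The lower bound follows the random-function construction of Robins and Ritov (1997). Our main contribution is the converse: nothing else obstructs estimation. Its proof uses the container method of Balogh et al. (2015) and Saxton and Thomason (2015), which Blais and Seth (2023) applied to property testing, together with tests between convex sets in the tradition of Le Cam (1973) and Donoho and Liu (1991). We prove the container lemma that we need.

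Section 2 describes the setting and the estimator. Section 3 states the results, Section 4 works out three examples, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Methodology

Put $O=(T,Y)$. A *state* $u$ describes the population at one covariate value, for example $u=(\pi,G^1,G^0)$, and it determines a law $p_u$ of $O$. Let $\|\cdot\|$ be total variation distance, the supremum over events. Write $pf=\int f\,dp$, and $p_\nu=\int p_u\,d\nu(u)$ for a law $\nu$ on states.

**(C1)** The states form a compact metric space $(\Theta,\rho)$, and $\|p_u-p_v\|\le\rho(u,v)\le1$.

**(C2)** Each working model $\mathcal Q_1,\dots,\mathcal Q_J$ is a nonempty set of measurable maps $q:\mathcal X\to\Theta$. For Borel sets $B_1,\dots,B_n$, the set of $(x_1,\dots,x_n)$ at which some $q\in\mathcal Q_j$ satisfies $q(x_i)\in B_i$ for all $i$ is universally measurable.

**(C3)** The estimand is $\theta=\Phi(\mu)$, where $\mu$ is the law of $q(X)$ and $\Phi$ is real valued and weakly continuous.

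The inequalities in (C1) can be arranged by changing the metric whenever $u\mapsto p_u$ is continuous in total variation. Condition (C2) holds for countable models. It also holds for Borel-parametrized models on a Euclidean space, with or without unrestricted components, because the set in question is then analytic.

The data satisfy $X_i\sim P_X$ and $O_i\mid X_i\sim p_{q(X_i)}$. The minimax error of the list is
$$
R_n=\inf_{\hat\theta}\ \max_{j\le J}\ \sup_{q\in\mathcal Q_j}\ \sup_{P_X}\ E|\hat\theta-\theta|.
$$
Neither overlap nor unconfoundedness has been assumed, since a state may have components that $p_u$ does not reveal. Some results concern the following standard special case.

**(S)** $\mathcal X$ is a Euclidean space and $\Theta=[\kappa,1-\kappa]\times\mathcal G^2$, with $0<\kappa<1/2$. The set $\mathcal G$ of laws on a bounded interval is convex and compact in total variation. In state $u=(\pi,G)$, where $G=(G^1,G^0)$, we have $Y_t\sim G^t$, and $T\sim\mathrm{Bernoulli}(\pi)$ is independent of $(Y_1,Y_0)$. We write $\tau(u)=m^1-m^0$.

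For instance, $\mathcal G$ may contain all laws on a finite set, or all densities on $[0,1]$ with a given Lipschitz bound and a given positive lower bound. Arbitrary outcomes in $[0,1]$ are also covered when the models and the estimand involve only $(\pi,m^1,m^0)$, since replacing $Y$ by a Bernoulli$(Y)$ variable reduces that problem to the binary one.

To construct the estimator, fix an integer $d\ge2$ and put $\delta=1/(14d)$. Let $N(\varepsilon)$ be the smallest size of an $\varepsilon$-net of $\Theta$. Take a $\delta$-net $\Sigma$ of size $N=N(\delta)$, and let $[u]$ be a measurable rounding to a nearest point of $\Sigma$. The patterns that model $j$ allows on the sample are
$$
\mathcal Z_j=\{([q(X_1)],\dots,[q(X_n)]):q\in\mathcal Q_j\}.
$$
Identify a pattern $z$ with the subset $\{(i,z_i):i\le n\}$ of $V=\{1,\dots,n\}\times\Sigma$. Let $\alpha_z$ be the empirical law of $z_1,\dots,z_n$.

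A $d$-tuple of elements of $V$ is *forbidden* for model $j$ if no $z\in\mathcal Z_j$ contains all its entries. A *randomization* of $C\subset V$ is a sequence $\lambda=(\lambda_1,\dots,\lambda_n)$ in which $\lambda_i$ is a law on $\{u:(i,u)\in C\}$. A draw from $\lambda$ is a pair $(I,U)$ with $I$ uniform and $U\sim\lambda_I$. We call $C$ a *container* for model $j$ if, under every randomization of $C$, $d$ independent draws form a forbidden tuple with probability at most $\delta$.

**Lemma 1.** *For each $j$ there is a family $\mathcal C_j$ of at most $(nN+1)^{14d^3N}$ containers such that every $z\in\mathcal Z_j$ lies in one of them.*

For fixed $d$ this number is polynomial in $n$, however large the model is.

For $C\in\bigcup_j\mathcal C_j$ and a law $\alpha$ on $\Sigma$ whose masses are multiples of $1/n$, let $\mathcal S(C,\alpha)$ be the set of randomizations of $C$ with $n^{-1}\sum_i\lambda_i=\alpha$. For each ordered pair $(\mathcal S,\mathcal S')$ of nonempty sets of this form, put
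$$
\sigma=\min_{\lambda\in\mathcal S,\ \lambda'\in\mathcal S'}\ \frac1n\sum_{i=1}^n\|p_{\lambda_i}-p_{\lambda_i'}\|,
$$
and choose measurable $[0,1]$-valued functions $f=(f_1,\dots,f_n)$ such that
$$
\frac1n\sum_{i=1}^n(p_{\lambda_i}f_i-p_{\lambda'_i}f_i)\ge\sigma-\delta\quad\text{for all }\lambda\in\mathcal S,\ \lambda'\in\mathcal S'. \tag{1}
$$
Such an $f$ exists by the minimax theorem (Fan 1953). The left side is affine in $f$, and it is affine and continuous in $(\lambda,\lambda')$ on a compact convex set, so the minimum and the supremum over $f$ may be interchanged. The chosen sequences form a set $\mathcal F$ that depends on the data only through the covariates. There are at most $(n+1)^N$ choices of $\alpha$, so
$$
|\mathcal F|\le J^2(nN+1)^{30d^3N}. \tag{2}
$$

Let $\hat{\mathcal Z}$ consist of the patterns $z\in\bigcup_j\mathcal Z_j$ that satisfy the calibration constraints
$$
\Big|\frac1n\sum_{i=1}^n\{f_i(O_i)-p_{z_i}f_i\}\Big|\le2\delta\quad\text{for all }f\in\mathcal F. \tag{3}
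$$
The proposed estimator is
$$
\hat\theta_{mr}=\frac12\Big\{\min_{z\in\hat{\mathcal Z}}\Phi(\alpha_z)+\max_{z\in\hat{\mathcal Z}}\Phi(\alpha_z)\Big\}, \tag{4}
$$
with any fixed value of $\Phi$ used if $\hat{\mathcal Z}$ is empty. All the choices above depend only on $(\mathcal Z_1,\dots,\mathcal Z_J)$, which takes finitely many values, so (C2) makes $\hat\theta_{mr}$ universally measurable. The set $\hat{\mathcal Z}$ does not depend on the estimand. Unless stated otherwise, $d$ is the largest integer with
$$
n\ge3100\,d^2\{\log J+d^3N\log(nN+1)\}. \tag{5}
$$
This integer is at least 2 for large $n$ and tends to infinity.

## 3. Multiple robustness and asymptotic theory

Theorem 1 gives the limiting minimax error. Theorems 2 and 3 apply it in setting (S), and Theorem 4 gives finite-sample bounds. Conditions (C1)–(C3) are assumed throughout.

### 3.1. Multiple robustness

Say that $q$ *matches* states $(u_i)$ at points $(x_i)$ within $\varepsilon$ if $\rho(q(x_i),u_i)\le\varepsilon$ for all $i$. Points may be repeated.

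**Definition 1.** A *confounding pair* consists of finitely many strata $a=1,\dots,A$, positive weights $w_a$ summing to one, and laws $\nu_a,\nu_a'$ on $\Theta$, with the following properties.

(i) $p_{\nu_a}=p_{\nu'_a}$ for every $a$.

(ii) There are $j$ and $k$, possibly equal, such that for every integer $r\ge1$ and every $\varepsilon>0$ some array of points $(x_{ai})_{a\le A,\,i\le r}$ has both of these properties. Every array of states $u_{ai}\in\operatorname{supp}\nu_a$ is matched there within $\varepsilon$ by a member of $\mathcal Q_j$. Every array of states $u_{ai}\in\operatorname{supp}\nu'_a$ is matched there within $\varepsilon$ by a member of $\mathcal Q_k$.

The *gap* of the pair is $|\Phi(\sum_aw_a\nu_a)-\Phi(\sum_aw_a\nu'_a)|$. Let $D$ be the supremum of all gaps.

One may think of the state as an unmeasured confounder, with law $\nu_a$ or $\nu_a'$ in stratum $a$. Property (i) says that the two scenarios produce the same observations. Property (ii) says that the listed models are flexible enough to disguise both confounders as functions of $X$.

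**Theorem 1.** *For every finite list, $R_n\ge D/2$ for all $n$, and*
$$
\lim_{n\to\infty}R_n=D/2.
$$
*The worst-case error of $\hat\theta_{mr}$ has the same limit. In particular, the estimand is MR for the list if and only if every confounding pair has gap zero.*

**Corollary 1.** *The limiting minimax error of a list is the largest limiting error of its sublists of at most two models. If $\Phi(\mu)=\int\tau\,d\mu$ for a continuous $\tau$, as for the ATE, it suffices to take $A=1$ in Definition 1.*

We next classify estimands and models in setting (S). A class of maps *shatters* a set $B$ if, for every $r$ and $\varepsilon$, there are $r$ points at which every element of $B^r$ is matched within $\varepsilon$ by a member of the class. A class is *small* if it shatters no two-point set. Finite classes, finite-dimensional generalized linear models with monotone link, and real classes of finite fat-shattering dimension at every scale are small.

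A *conventional list* consists of models $\{q:\pi(\cdot)\in\mathcal P_l\}$, $l\le L$, and $\{q:G(\cdot)\in\mathcal M_k\}$, $k\le K$, where all $\mathcal P_l$ and $\mathcal M_k$ are small and the other component is unrestricted. The outcome models specify conditional laws, so for binary outcomes they are models for $(m^1,m^0)$.

More generally, call a model *safe* if it shatters no pair of states that differ both in $\pi$ and in $G$. Every model in a conventional list is safe. Finally, let
$$
\Lambda(\mu)=\Big(\int\pi\,d\mu,\ \int G\,d\mu,\ \int\pi G\,d\mu\Big).
$$
Knowing $\Lambda(\mu)$ is the same as knowing the laws of $(T,Y_1)$ and $(T,Y_0)$.

**Theorem 2.** *Assume (S).*

*(a) If $\Phi(\mu)$ depends only on $\Lambda(\mu)$, then $\theta$ is MR for every finite list of safe models.*

*(b) Otherwise $\theta$ fails to be MR for some conventional list with $L=K=1$ in which each class contains a single function.*

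*(c) If $\mathcal Q$ is not safe, then some estimand $E\{g(Y_t)\}$, with $g$ continuous, fails to be MR for the list formed by $\mathcal Q$ and the model with a suitable known constant propensity.*

Thus neither the class of estimands nor the class of models in (a) can be enlarged. Part (a) covers the ATE and the effect on the treated. It covers quantile effects when the laws in $\mathcal G$ have densities bounded away from zero on their common interval. When $\mathcal G$ contains two laws with different means, part (b) excludes the variance of the conditional effect and the value $E\max(m^1,m^0)$ of the best treatment rule.

Now consider the weighted effects
$$
\theta_h=\frac{E[h\{\pi(X)\}\{m^1(X)-m^0(X)\}]}{E[h\{\pi(X)\}]},
$$
where $h$ is positive and continuous on $[\kappa,1-\kappa]$ (Li et al. 2018). The usual augmented estimator need not be doubly robust for such weights (see Mao et al. 2019). The next result applies to all estimators. Let $h^+$ be the least concave majorant of $h$, let $h^-$ be its greatest convex minorant, and put $\Gamma=\max(h^+/h^-)$.

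**Theorem 3.** *Assume (S), and take a conventional list with $K\ge1$ whose outcome functions are continuous in $x$. Let $s$ be the supremum, over all listed outcome functions, of the oscillation of $m^1-m^0$ on $\mathcal X$. Then, for $\theta_h$,*
$$
\lim_{n\to\infty}R_n=\frac s2\cdot\frac{\Gamma-1}{\Gamma+1}.
$$

If some outcome model allows a heterogeneous effect, $\theta_h$ is therefore MR exactly when $h$ is affine. For the overlap weights $h(\pi)=\pi(1-\pi)$ we have $\Gamma=1/\{4\kappa(1-\kappa)\}$, and at $\kappa=0.1$ the limit is $4s/17$.

### 3.2. Asymptotic theory

Finite-sample bounds need a finite version of Definition 1.

**Definition 2.** Take points $x_1,\dots,x_d$ and finitely supported laws $\lambda_1,\dots,\lambda_d$ on $\Theta$. A model *interpolates* $(x_i,\lambda_i)$ if, with probability at least $1-1/d$, independent states $U_i\sim\lambda_i$ are matched at these points within $1/d$ by one of its members. An *ambiguity of order $d$* is a sequence $(x_i,\lambda_i,\lambda'_i)_{i\le d}$ such that some listed model interpolates $(x_i,\lambda_i)$, some listed model interpolates $(x_i,\lambda_i')$, and
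$$
\frac1d\sum_{i=1}^d\|p_{\lambda_i}-p_{\lambda'_i}\|\le\frac1d.
$$
Its gap is $|\Phi(\bar\lambda)-\Phi(\bar\lambda')|$, where bars denote averages over $i$. Let $D_d$ be the supremum of these gaps.

Let $W$ be the 1-Wasserstein distance between laws on $\Theta$. By compactness there is a concave nondecreasing function $\omega$, with $\omega(0)=\omega(0+)=0$, such that $|\Phi(\mu)-\Phi(\mu')|\le\omega\{W(\mu,\mu')\}$. Put
$$
e_d=\inf_{\varepsilon>0}\big[2\varepsilon+\{N(\varepsilon)/d\}^{1/2}\big],
$$
which decreases to zero.

**Theorem 4.** *For all $n\ge1$ and $d\ge2$,*
$$
R_n\ge\frac12\Big(1-\frac{5n^2}d\Big)D_d-3\omega(e_d). \tag{6}
$$
*For every $d\ge2$ satisfying (5), the estimator (4) built with that $d$ satisfies*
$$
\max_j\ \sup_{q\in\mathcal Q_j}\ \sup_{P_X}\ E|\hat\theta_{mr}-\theta|\le\frac12D_d+5\omega(e_d). \tag{7}
$$

The requirement (5) involves no measure of the size of the individual models, and it involves their number only through $\log J$.

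**Corollary 2.** *Fix the list. Suppose that $N(\varepsilon)=O(\varepsilon^{-b})$ for some $b>0$ and that $\Phi$ is Hölder continuous with respect to $W$. Then $R_n-D/2=O(n^{-c})$ for some $c>0$ if and only if $(D_d-D)_+=O(d^{-c'})$ for some $c'>0$.*

## 4. Examples

The following calculations are exact. In each of them $\mathcal X$ is Euclidean and $\pi\in[\kappa,1-\kappa]$, with $0<\kappa<1/2$.

**Example 1.** *No model is correct everywhere.* Let the outcome be binary. Suppose that one of $L$ logistic propensity models holds on an unknown half-space, and that one of $K$ logistic outcome vector models holds on its complement. Everything else is unrestricted.

Take two states that differ in $\pi$ and in some $m^t$. For small $\varepsilon$, a matched pattern of these states at $r$ points is determined by three subsets: the points in the half-space, those where the propensity model exceeds the midpoint of the two values of $\pi$, and those where the outcome model exceeds the midpoint of the two values of $m^t$. Each subset is cut out by a linear inequality in a fixed dimension. There are thus only polynomially many patterns, and not $2^r$. The model is safe, so the ATE and the effect on the treated are uniformly estimable.

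**Example 2.** *Two easy models that cannot be combined.* Let the outcome be binary, $\mathcal Q_1=\{m^1=m^0\}$ and $\mathcal Q_2=\{\pi=1/2\}$. The ATE is zero in the first model and root-$n$ estimable in the second.

By Corollary 1 we need only consider $\nu$ carried by $\{m^1=m^0\}$ and $\nu'$ carried by $\{\pi=1/2\}$. If $p_\nu=p_{\nu'}$, then $\int\pi\,d\nu=1/2$ and
$$
\Big|\int\tau\,d\nu'\Big|=2\Big|\int(2\pi-1)(m^1-1/2)\,d\nu\Big|\le1-2\kappa.
$$
Equality holds when $\nu$ gives equal mass to $(\pi,m^1,m^0)=(1-\kappa,1,1)$ and $(\kappa,0,0)$, and $\nu'$ is concentrated at $(1/2,1-\kappa,\kappa)$. Hence $R_n\to1/2-\kappa$.

**Example 3.** *The pairing in an outcome vector model matters.* Fix $K\ge2$ distinct pairs $(G^1_k,G^0_k)$ with means $(m_k^1,m_k^0)$. Let each covariate value follow any one of these pairs, and leave $\pi$ unrestricted. The whole state space is then shattered.

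The laws $p_u$ span a finite-dimensional space. By Corollary 1 and linear algebra, $D=0$ for the ATE if and only if $\tau(u)=p_u\psi$ for some bounded $\psi$ and all $u$. Because $\pi$ varies freely, this means
$$
G_k^1\psi(1,\cdot)=G_k^0\psi(0,\cdot)=m_k^1-m_k^0,\qquad k=1,\dots,K.
$$
For binary outcomes, this holds exactly when the points $(m_k^1,m_k^0)$ lie on a line parallel to neither axis. Distinct normal laws are linearly independent, so for normal outcomes with unit variance it holds exactly when the $m_k^1$ are all distinct and the $m_k^0$ are all distinct. Shattering alone therefore does not decide estimability, and property (i) of Definition 1 is essential.

## 5. Discussion

Theorem 1 turns the existence of an MR estimator into a question of identification under unmeasured confounding. The relevant confounders are those that the listed models can imitate, and the worst of them determines the limiting error exactly.

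The results have three limitations. First, the estimator searches over all patterns and all containers, so it is not a practical algorithm. Second, (5) and (6) leave a polynomial gap. We do not obtain sharp rates, asymptotic normality or semiparametric efficiency, and for parametric lists the familiar estimators remain the natural choice. Third, the covariate law is unrestricted. If it is known, or has a density with known bounds, (7) still holds but (6) need not. Finding the exact limit under such restrictions is an open problem.

## Appendix

We use three elementary facts. First, coupling and (C1) give $\|p_\nu-p_{\nu'}\|\le W(\nu,\nu')$. Second, concavity gives $\omega(cx)\le c\,\omega(x)$ for $c\ge1$. Third, if $U_1,\dots,U_d$ are independent states with average law $\mu$ and empirical law $\alpha_U$, then
$$
E\,W(\alpha_U,\mu)\le e_d. \tag{A.1}
$$
To see this, round both laws to an $\varepsilon$-net, at a cost of $2\varepsilon$. The empirical mass of a net point with mean mass $\beta$ has variance at most $\beta/d$. By the Cauchy–Schwarz inequality, the expected total variation distance between the rounded laws is at most $\{N(\varepsilon)/d\}^{1/2}$. This also bounds their expected Wasserstein distance, since $\rho\le1$.

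Note that $e_d\ge1/d$. Below, $\delta_u$ denotes the point mass at $u$. The proof of Theorem 1 uses Theorem 4, whose proof relies only on Lemma 1 and these facts.

**Proof of Lemma 1:** Fix $z\in\mathcal Z_j$. We start from $C=V$ and shrink $C$ until it is a container, always keeping $z\subset C$.

Suppose that $C$ is not a container. Fix a randomization $\lambda$ that shows this, chosen as a function of $C$ and not of $z$. For $0\le\ell\le d$, let $g(v_1,\dots,v_\ell)$ be the probability that appending $d-\ell$ independent draws from $\lambda$ to $(v_1,\dots,v_\ell)$ gives a forbidden tuple. Call the tuple *heavy* if
$$
g(v_1,\dots,v_\ell)>\delta(1-\ell/d).
$$
The empty tuple is heavy, and a heavy tuple of length $d$ is forbidden.

Choose a longest heavy tuple $(v_1,\dots,v_\ell)$ with all entries in $z$. No tuple from $z$ is forbidden, so $\ell<d$. Put
$$
B=\{v\in C:(v_1,\dots,v_\ell,v)\text{ is heavy}\}.
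$$
By maximality, $B\cap z=\emptyset$. Conditioning on the next draw gives
$$
\delta(1-\ell/d)<g(v_1,\dots,v_\ell)\le\Pr(\text{draw}\in B)+\delta\{1-(\ell+1)/d\}.
$$
Thus $B$ has probability greater than $\delta/d$. Each element of $V$ has probability at most $1/n$, so $|B|>n\delta/d$. Replace $C$ by $C\setminus B$.

Since $|V|=nN$, the process stops after at most $dN/\delta=14d^2N$ steps. Each step is determined by the current set and the chosen tuple. Pad every tuple with blanks to length $d$, and pad their concatenation to length $14d^3N$. The resulting word, in an alphabet of $nN+1$ symbols, determines the final container. ∎

**Proof of Theorem 1:** It suffices to show that $D_d\to D$. Letting $d\to\infty$ in (6) then gives $R_n\ge D/2$ for each $n$, and (7) gives the remaining claims.

(a) Take a confounding pair. For each $d$, replace $\nu_a$ and $\nu_a'$ by finitely supported laws, carried by their supports and within Wasserstein distance $1/(2d)$ of them. Apply (ii) with $r=d$ and $\varepsilon=1/d$. Keep $d_a$ points of row $a$, where $\sum_ad_a=d$ and $d_a/d\to w_a$, and attach the two approximating laws to each of these points. This is an ambiguity of order $d$, and its gap tends to the gap of the pair. Hence $\liminf D_d\ge D$.

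(b) Take ambiguities of orders $d\to\infty$ whose gaps tend to $\limsup D_d$. Along a subsequence they use the same models $\mathcal Q_j,\mathcal Q_k$. Along a further subsequence, the empirical laws of $(\lambda_i,\lambda_i')_{i\le d}$ converge weakly to a law $M$ on the compact space of pairs of laws on $\Theta$. By continuity,
$$
\limsup D_d=\Big|\Phi\Big(\int\nu\,dM\Big)-\Phi\Big(\int\nu'\,dM\Big)\Big|.
$$
The continuous function $\|p_\nu-p_{\nu'}\|$ has integral zero under $M$, so it vanishes on $\operatorname{supp}M$. Also, $M$ is a weak limit of finitely supported laws carried by $\operatorname{supp}M$. To conclude that $\limsup D_d\le D$, it is therefore enough to verify (ii) for any finitely many points $(\nu_a,\nu_a')$, $a\le A$, of $\operatorname{supp}M$.

Fix $r$ and $\varepsilon$. Cover the support of each $\nu_a$ and each $\nu_a'$ by finitely many open balls of radius $\varepsilon/3$ centred on that support. For some $c>0$, every ball has mass greater than $c$ under the corresponding law. For each $a$, the pairs of laws that satisfy the same strict inequalities form an open neighbourhood of $(\nu_a,\nu_a')$. It has positive $M$-mass, so the number of indices $i$ with $(\lambda_i,\lambda_i')$ in it tends to infinity. For large $d$ we can thus choose $Ar$ distinct indices, $r$ for each neighbourhood. Their points $x_i$ form the required array.

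Indeed, given states $u_{ai}\in\operatorname{supp}\nu_a$, select for each one a ball of the cover that contains it. The independent states of Definition 2 fall in all the selected balls with probability at least $c^{Ar}$. For large $d$ this exceeds $1/d$, so this event meets the event on which a match in $\mathcal Q_j$ exists. That member of $\mathcal Q_j$ matches $(u_{ai})$ within $2\varepsilon/3+1/d\le\varepsilon$. The same argument applies to $\nu_a'$ and $\mathcal Q_k$ at the same points. ∎

**Proof of Corollary 1:** A confounding pair involves at most two models. Each of its strata is itself a confounding pair, and for linear $\Phi$ the gap is at most the weighted average of the gaps of the strata. ∎

**Proof of Theorem 2:** (a) Take a confounding pair. Since $\operatorname{supp}\nu_a$ is shattered by a safe model, any two of its points agree in $\pi$ or in $G$. If two of them differ in $\pi$, they share the same $G$. Every other point differs in $\pi$ from one of the two, so it has that $G$ as well. Hence $\pi$ or $G$ is constant on $\operatorname{supp}\nu_a$.

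Both $p_u$ and $\Lambda(\delta_u)$ are affine in $\pi$ for fixed $G$, and affine in $G$ for fixed $\pi$. So the mean $\bar u_a\in\Theta$ of $\nu_a$ satisfies
$$
p_{\nu_a}=p_{\bar u_a},\qquad\Lambda(\nu_a)=\Lambda(\delta_{\bar u_a}).
$$
The same holds for $\nu'_a$ and its mean $\bar u_a'$. Because $\kappa>0$, the map $u\mapsto p_u$ is injective, and (i) gives $\bar u_a=\bar u_a'$. Therefore $\Lambda(\sum w_a\nu_a)=\Lambda(\sum w_a\nu'_a)$, and the gap is zero.

(b) Put $\beta(\pi)=(\pi-\kappa)/(1-2\kappa)$. Obtain $\mu^*$ from $\mu$ by splitting each state $(\pi,G)$ into $(1-\kappa,G)$ and $(\kappa,G)$, with probabilities $\beta(\pi)$ and $1-\beta(\pi)$. Obtain $\mu^\circ$ from $\mu^*$ by replacing $G$ with its conditional mean given $\pi$.

The law $\mu^\circ$ has at most two atoms. It is determined by $\int\beta\,d\mu$, $\int\beta G\,d\mu$ and $\int(1-\beta)G\,d\mu$, and hence by $\Lambda(\mu)$. It is also continuous in $\mu$, since an atom of vanishing mass does not affect weak limits.

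If $\Phi$ is not a function of $\Lambda$, then $\Phi(\mu)\ne\Phi(\mu^\circ)$ for some $\mu$. By continuity we may take $\mu=\sum_aw_a\delta_{(\pi_a,G_a)}$ with finitely many atoms. Let $\mathcal M_1$ contain one continuous function that equals each $G_a$ on an open set; it exists because $\mathcal G$ is convex. Let $\mathcal P_1$ contain one function that equals each of $\kappa$ and $1-\kappa$ on an open set.

For the outcome model, take $\nu_a=\delta_{(\pi_a,G_a)}$ and let $\nu_a'$ be its split. The split preserves the mean of $\pi$, so (i) holds. The propensity is unrestricted, so (ii) holds. Thus $D\ge|\Phi(\mu)-\Phi(\mu^*)|$.

For the propensity model, take as strata the values of $\pi$ under $\mu^*$. Let $\nu_a$ be the corresponding conditional law and $\nu_a'$ the point mass at its mean. In the same way, $D\ge|\Phi(\mu^*)-\Phi(\mu^\circ)|$. At least one of the two bounds is positive.

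(c) Suppose that $\mathcal Q$ shatters $\{u,v\}$, where $\pi_u\ne\pi_v$ and $G_u^t\ne G_v^t$. Let $\nu=(\delta_u+\delta_v)/2$. Then $p_\nu=p_{\tilde u}$ for the state $\tilde u$ with
$$
\tilde\pi=\frac{\pi_u+\pi_v}2,\qquad \tilde G^1=\frac{\pi_uG_u^1+\pi_vG_v^1}{\pi_u+\pi_v},\qquad \tilde G^0=\frac{(1-\pi_u)G_u^0+(1-\pi_v)G_v^0}{2-\pi_u-\pi_v}.
$$
The constant map $\tilde u$ belongs to the model with known propensity $\tilde\pi$, so $(\nu,\delta_{\tilde u})$ is a confounding pair. The two weights in $\tilde G^t$ are unequal, so $\tilde G^t\ne(G_u^t+G_v^t)/2$. Any continuous $g$ that separates these two laws gives a positive gap. ∎

**Proof of Theorem 3:** Take a confounding pair. As in the proof of Theorem 2(a), $\nu_a$ and $\nu_a'$ have a common mean $(\pi_a,G_a)$, and $\pi$ or $G$ is constant under each. Let $\tau_a=\tau(\pi_a,G_a)$, $h_a=\int h\,d\nu_a$ and $h_a'=\int h\,d\nu_a'$. The gap is
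$$
\Big|\frac{\sum_aw_ah_a\tau_a}{\sum_aw_ah_a}-\frac{\sum_aw_ah'_a\tau_a}{\sum_aw_ah'_a}\Big|.
$$
If both models are propensity models, then $h_a=h_a'=h(\pi_a)$ and the gap is zero. Otherwise, by (ii), a single listed outcome function comes within any given $\varepsilon$ of all the $G_a$. Hence the $\tau_a$ lie in an interval of length $s$.

By Jensen's inequality, $h_a$ and $h_a'$ lie in $[h^-(\pi_a),h^+(\pi_a)]$, so $\Gamma^{-1}\le h_a/h_a'\le\Gamma$. The two normalized weight vectors therefore assign to any set of strata probabilities whose odds ratio lies between $\Gamma^{-2}$ and $\Gamma^2$. Two such probabilities differ by at most $(\Gamma-1)/(\Gamma+1)$. Thus $D\le s(\Gamma-1)/(\Gamma+1)$.

For the reverse inequality, choose $\pi^*$ at which $h^+/h^-=\Gamma$. There are laws $\xi^+$ and $\xi^-$ on $[\kappa,1-\kappa]$, each with mean $\pi^*$ and at most two atoms, such that $\int h\,d\xi^\pm=h^\pm(\pi^*)$. Take a listed outcome function $G(\cdot)$ and points $x\ne x'$. Use two strata of equal weight, with
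$$
\nu_1=\xi^+\otimes\delta_{G(x)},\qquad\nu_2=\xi^-\otimes\delta_{G(x')},
$$
and define $\nu_1',\nu_2'$ by exchanging $\xi^+$ and $\xi^-$. Property (i) holds because the means of $\pi$ agree. Property (ii) holds at distinct points near $x$ and $x'$, because $G(\cdot)$ is continuous and the propensity is unrestricted.

The first stratum has normalized weight $\Gamma/(\Gamma+1)$ in one scenario and $1/(\Gamma+1)$ in the other. The gap is therefore $(\Gamma-1)/(\Gamma+1)$ times the absolute difference between the conditional effects at $x$ and $x'$. Take the supremum over $G(\cdot)$, $x$ and $x'$, and apply Theorem 1. ∎

**Proof of Theorem 4:** (a) We first prove (6), which is trivial unless $d>5n^2$. Take an ambiguity of order $d$, and let $P_X=d^{-1}\sum_i\delta_{x_i}$. Draw independent $U_i\sim\lambda_i$. Let $q_U$ be a member of the interpolating model that matches $U$ within $1/d$, or a fixed member if there is none. This defines a finitely supported prior. Define a second prior from the $\lambda_i'$ in the same way.

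Generate the covariates as $X_\ell=x_{I_\ell}$, with $I_1,\dots,I_n$ independent and uniform on $\{1,\dots,d\}$. We compare the laws of $(I_\ell,O_\ell)_{\ell\le n}$ under the two priors in three steps.

First, replacing $p_{q_U(x_i)}$ by $p_{U_i}$ changes the first law by at most $(1+n)/d$ in total variation. Second, after this replacement and given distinct indices, the $O_\ell$ are independent with laws $p_{\lambda_{I_\ell}}$. The law is thus within $n(n-1)/(2d)$ of the product law in which $O_\ell\mid I_\ell\sim p_{\lambda_{I_\ell}}$. Third, the same holds for the second prior, and the two product laws are within $n/d$ of each other. The two laws of the data are therefore within
$$
\{2(1+n)+n(n-1)+n\}/d\le5n^2/d.
$$
Integrating the triangle inequality against their common part gives, for every estimator,
$$
E|\hat\theta-\Phi(\bar\lambda)|+E'|\hat\theta-\Phi(\bar\lambda')|\ge(1-5n^2/d)\,|\Phi(\bar\lambda)-\Phi(\bar\lambda')|,
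$$
where $E$ and $E'$ refer to the two priors.

Under the first prior, the law of $q_U(X)$ is $\mu_U=d^{-1}\sum_i\delta_{q_U(x_i)}$. By (A.1), $E\,W(\mu_U,\bar\lambda)\le2/d+e_d\le3e_d$. Jensen's inequality gives $E|\theta-\Phi(\bar\lambda)|\le3\omega(e_d)$, and likewise for the second prior. The worst-case error is at least the average of the two Bayes risks. Taking the supremum over ambiguities proves (6).

(b) For (7), we first show that
$$
|\Phi(\alpha_z)-\Phi(\alpha_{z'})|\le D_d+2\omega(2e_d)\quad\text{for all }z,z'\in\hat{\mathcal Z}. \tag{A.2}
$$
Let $z\in\mathcal Z_j$ and $z'\in\mathcal Z_k$. By Lemma 1 they lie in containers $C\in\mathcal C_j$ and $C'\in\mathcal C_k$. The sequences $(\delta_{z_i})$ and $(\delta_{z_i'})$ belong to $\mathcal S(C,\alpha_z)$ and $\mathcal S(C',\alpha_{z'})$. For the $f$ attached to these two sets, (1) and (3) give $\sigma-\delta\le4\delta$. Hence there are randomizations $\lambda$ of $C$ and $\lambda'$ of $C'$, with averages $\alpha_z$ and $\alpha_{z'}$, such that
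$$
\frac1n\sum_{i=1}^n\|p_{\lambda_i}-p_{\lambda_i'}\|\le5\delta.
$$

Keep the data fixed. Draw $I_1,\dots,I_d$ independently and uniformly from $\{1,\dots,n\}$, and consider the sequence $(X_{I_\ell},\lambda_{I_\ell},\lambda'_{I_\ell})_{\ell\le d}$. Given the indices, let $U_\ell\sim\lambda_{I_\ell}$ be independent. If $(I_\ell,U_\ell)_{\ell\le d}$ is not forbidden for model $j$, then some member of $\mathcal Q_j$ matches the $U_\ell$ within $\delta\le1/d$.

Since $C$ is a container, the conditional probability of a forbidden tuple has mean at most $\delta$. By Markov's inequality, $\mathcal Q_j$ fails to interpolate $(X_{I_\ell},\lambda_{I_\ell})$ with probability at most $\delta d=1/14$. The same bound holds for $\mathcal Q_k$ and $\lambda'$. The total variation condition in Definition 2 fails with probability at most $5\delta d=5/14$. So the sequence is an ambiguity of order $d$ with probability at least $1/2$.

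Let $\bar\lambda_I=d^{-1}\sum_\ell\lambda_{I_\ell}$, and define $\bar\lambda_I'$ similarly. Unconditionally, the $U_\ell$ are independent with law $\alpha_z$, and $\bar\lambda_I=E(\alpha_U\mid I_1,\dots,I_d)$. Convexity of $W$ and (A.1) give
$$
E\{W(\bar\lambda_I,\alpha_z)+W(\bar\lambda_I',\alpha_{z'})\}\le2e_d.
$$
Some choice of indices therefore gives an ambiguity for which this sum is at most $4e_d$. Its gap is at most $D_d$, and concavity of $\omega$ yields (A.2).

Now let $z^*=([q(X_i)])_{i\le n}$ be the true pattern. Given the covariates, $\mathcal F$ is fixed and the $O_i$ are independent. Moreover, $|p_{q(X_i)}f_i-p_{z_i^*}f_i|\le\delta$. Hoeffding's inequality, (2) and (5) give
$$
\Pr(z^*\notin\hat{\mathcal Z})\le2|\mathcal F|\exp\{-n/(98d^2)\}\le1/d.
$$
If $z^*\in\hat{\mathcal Z}$, then (A.2) gives $|\hat\theta_{mr}-\Phi(\alpha_{z^*})|\le D_d/2+\omega(2e_d)$. Otherwise this difference is at most $\omega(1)$. Finally, (A.1) gives $E|\Phi(\alpha_{z^*})-\theta|\le\omega(\delta+e_n)$. Since $n\ge d$ and $\delta\le1/d\le e_d$,
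$$
E|\hat\theta_{mr}-\theta|\le\frac{D_d}2+\omega(2e_d)+\frac{\omega(1)}d+\omega(2e_d)\le\frac{D_d}2+5\omega(e_d).\qquad∎
$$

**Proof of Corollary 2:** We have $e_d=O(d^{-1/(b+2)})$, so $\omega$ can be chosen with $\omega(e_d)$ decaying polynomially. If $(D_d-D)_+$ decays polynomially, apply (7) with $d=\lfloor n^{1/(b+6)}\rfloor$, which satisfies (5) for large $n$. Conversely, (6) and $D_d\le\omega(1)$ give
$$
D_d-D\le2(R_n-D/2)+5n^2\omega(1)/d+6\omega(e_d).
$$
Taking $n=\lfloor d^{1/3}\rfloor$ completes the proof. ∎
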